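\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\s}{\sigma}

\begin{document}

\title{A short proof that a PCA with inertia samples\\
a Gibbs measure with pair interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Probabilistic Cellular Automaton proposed by Dai Pra,
Scoppola and Scoppola as a parallel sampler for spin systems with pair
interaction. We give a short, self-contained proof of their theorem that
its invariant measure approaches the Gibbs measure in total variation.
The theorem follows from one differentiation in the inertial parameter,
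and needs only one of the two original variance hypotheses. At high
temperature this hypothesis is checked with no perturbative estimate:
the joint law of two consecutive configurations satisfies Dobrushin's
condition with the same bound as the Gibbs measure, whatever the inertia.
\end{abstract}

\tableofcontents

\section{Introduction}

A Probabilistic Cellular Automaton (PCA) is a Markov chain of spin
configurations in which all spins are redrawn at once, independently
given the present configuration. Such a chain is well suited to parallel
computation, but it is hard to prescribe its invariant measure.

In \cite{DSS} Dai Pra, Scoppola and Scoppola associate to a Gibbs measure
$\pi^G$ with pair interaction, in a finite volume $V$, a reversible PCA in
which every spin flip is penalized by a factor $\delta$. They prove that
its invariant measure $\pi^{PCA}$ is close to $\pi^G$ when $\delta^2|V|$ is
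small, under a variance hypothesis which they verify in the Dobrushin
uniqueness region. Their argument has two parts.
\begin{itemize}
\item The distance is bounded through the second moment of the density
$\pi^{PCA}/\pi^G$, and two free energies are expanded to second order in
$\delta$. The second moment brings in a further measure $\tilde\pi$, so the
variance hypothesis is imposed on both $\pi^{PCA}$ and $\tilde\pi$.
\item These two measures have many-body interactions. Their Dobrushin
coefficients are estimated perturbatively for small $\delta$, and the
variances are then bounded by F\"ollmer's covariance theorem \cite{Fo}.
\end{itemize}
The same second moment reduction is used in \cite{PSS}, together with a
cluster expansion, for the $2d$ Ising model at low temperature.

In this paper we replace both parts. For the first, we bound the distance
by the length of the curve $\delta\mapsto\pi^{PCA}$, which starts at $\pi^G$.
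There is no expansion, and $\tilde\pi$ does not appear. For the second, we
keep two consecutive configurations $\s,\tau$ of the stationary chain and
treat $(\s_i,\tau_i)$ as one spin with four values. The interaction is then
again a pair interaction, and the inertia is a \emph{one-site} potential,
which does not enter the bound on the Dobrushin coefficients. Nothing is
left to perturb. The variance estimate that remains is proved in a few
lines, so no outside result is needed.

\subsection{Definitions}

The model is that of \cite{DSS}. Let $(J_{ij})_{i,j\in\Z^d}$ be real and
symmetric, with $J_{ii}=0$ and $J:=\sup_i\sum_j|J_{ij}|<\infty$. For a finite
set $V\subset\Z^d$, configurations $\s,\tau\in\{-1,1\}^V$ and $q\ge0$, put
\[
h_i(\s)=-\sum_{j\in V}J_{ij}\s_j,\qquad
H(\s,\tau)=\sum_{i\in V}\big[h_i(\s)\tau_i+q(1-\s_i\tau_i)\big],
\]
and $H(\s)=H(\s,\s)$. The Gibbs measure and the pair measure are the
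probabilities
\[
\pi^G(\s)\propto e^{-H(\s)},\qquad \mu_2(\s,\tau)\propto e^{-H(\s,\tau)}.
\]
The PCA jumps from $\s$ to $\tau$ with probability $\mu_2(\tau\,|\,\s)$. Since
$\mu_2$ is symmetric, the chain is reversible for the marginal
$\pi^{PCA}(\s)=\sum_\tau\mu_2(\s,\tau)$. For probabilities $p,p'$ on a finite
set we write $p(g)$ for the mean of a function $g$, and
\[
\|p-p'\|_{TV}=\frac12\sum_s|p(s)-p'(s)|=\max_A\,[p'(A)-p(A)].
\]

\subsection{Results}

Set $\delta=e^{-2q}$ and $\phi_i(\s)=e^{2\s_ih_i(\s)}$. Summing over
$\tau_i=\pm\s_i$ at each site gives, as in \cite{DSS},
\[
\sum_\tau e^{-H(\s,\tau)}
=\prod_{i\in V}\big(e^{-\s_ih_i(\s)}+\delta e^{\s_ih_i(\s)}\big)
=e^{-H(\s)}f_\delta(\s),
\qquad f_\delta:=\prod_{i\in V}(1+\delta\phi_i).
\]
For $t\ge0$ we therefore define
\begin{equation}\label{pit}
\pi_t(\s)=\pi^G(\s)\,\frac{f_t(\s)}{\pi^G(f_t)},\qquad
S_t=\frac{d}{dt}\log f_t=\sum_{i\in V}\frac{\phi_i}{1+t\phi_i},
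\end{equation}
so that $\pi_0=\pi^G$ and $\pi_\delta=\pi^{PCA}$.

\begin{theorem}\label{main}
Assume that, for some $\delta_0>0$,
\begin{equation}\label{var}
K:=\sup_V\,\sup_{t\in[0,\delta_0]}\frac{1}{|V|}\Var_{\pi_t}(S_t)<\infty .
\end{equation}
Then, for every $V$ and every $\delta\le\delta_0$,
\[
\|\pi^{PCA}-\pi^G\|_{TV}\le\frac{\delta}{2}\sqrt{K|V|}.
\]
In particular, if $\delta=\delta(|V|)$ satisfies $\delta^2|V|\to0$ as
$|V|\to\infty$, then $\|\pi^{PCA}-\pi^G\|_{TV}\to0$.
\end{theorem}

This contains Theorem 1.1 of \cite{DSS}, where \eqref{var} is assumed both
for $\pi_t$ and for $\tilde\pi_t\propto\pi^Gf_t^2$. The next statement verifies
the hypothesis under the Dobrushin condition of \cite[Proposition 1.2]{DSS}.

\begin{proposition}\label{high}
If
\begin{equation}\label{dob}
\gamma:=\sup_i\sum_j\tanh(2|J_{ij}|)<1,
\end{equation}
then \eqref{var} holds with $\delta_0=1$ and $K\le16J^2e^{4J}/(1-\gamma)$.
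Hence, for all $V$ and all $q\ge0$,
\begin{equation}\label{explicit}
\|\pi^{PCA}-\pi^G\|_{TV}\le\frac{2Je^{2J}}{\sqrt{1-\gamma}}\;\delta\sqrt{|V|}.
\end{equation}
\end{proposition}

\subsection{Discussion and open problems}

\begin{itemize}
\item[1-] \textbf{Origin of the ingredients}

Differentiating along a family of normalized weights is a standard device
in statistics \cite{GM}. For this PCA it is used in \cite{FK}, with respect
to the inverse temperature, to sum total variation distances along a
cooling schedule. The measure $\mu_2$ comes from \cite{DSS}, and pair
measures are studied as spin systems on a doubled graph in \cite{ADSST}.
Our two lemmas are known, and we prove both. Lemma \ref{gap} is a
consequence of Wu's Poincar\'e inequality \cite[Theorem 2.1]{Wu}, and our
proof is the eigenfunction argument of M.-F.~Chen (see
\cite[Theorem 13.1]{LP}). For Lemma \ref{tilt} see \cite[Theorem 5.1]{CF}.
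What we have not found in the literature is the elimination of $\tilde\pi$,
and the observation that \eqref{dob} is a Dobrushin condition for $\mu_2$
at every $q$.

\item[2-] \textbf{Other approaches}

Bounds of order $\delta\sqrt{|V|}$ can also be deduced from deeper
inequalities for $\pi^G$. Lin, Smith and Zhao \cite[Theorem 3.1]{LSZ} obtain
one for local perturbations of models of bounded degree, assuming
approximate tensorization of entropy. Under \eqref{dob} one could also apply
Gaussian concentration \cite[Theorem 4.3]{Wu} to $\log f_\delta$, and then
Pinsker's inequality. In both cases the main work lies in the quoted
inequality for $\pi^G$. Neither route gives Theorem \ref{main}, which assumes
only a variance bound for the observables $S_t$.

\item[3-] \textbf{Low temperature}

Theorem \ref{main} puts no restriction on the temperature. It would be
interesting to check \eqref{var} directly for the low temperature Ising
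model, avoiding the cluster expansion of \cite{PSS}.
\end{itemize}

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

Since $\frac{d}{dt}f_t=S_tf_t$, differentiating \eqref{pit} gives
\[
\frac{d}{dt}\pi_t(\s)=\pi_t(\s)\big[S_t(\s)-\pi_t(S_t)\big].
\]
Integrate over $[0,\delta]$, take absolute values and sum over $\s$. By the
Cauchy--Schwarz inequality,
\begin{align*}
\|\pi_\delta-\pi_0\|_{TV}
&\le\frac12\int_0^\delta\pi_t\big(|S_t-\pi_t(S_t)|\big)\,dt\\
&\le\frac12\int_0^\delta\sqrt{\Var_{\pi_t}(S_t)}\,dt
\le\frac{\delta}{2}\sqrt{K|V|}.\tag*{$\square$}
\end{align*}

\subsection{Two elementary estimates}

Let $\Omega$ be a finite set and $\mu$ a strictly positive probability on
$\Omega^V$. Denote by $\mu_i(\cdot\,|\,x)$ the conditional law of the spin at
$i$ given the spins $x_k$, $k\ne i$. For $g:\Omega^V\to\mathbb{R}$ let $\rho(g)$ be
the maximum of $g(x)-g(y)$ over all $x,y$ that differ at a single site.

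\begin{lemma}\label{gap}
Suppose that $\|\mu_i(\cdot\,|\,x)-\mu_i(\cdot\,|\,y)\|_{TV}\le\gamma_{ij}$
whenever $x,y$ differ only at $j\neq i$, and that
$\sum_{i\ne j}\gamma_{ij}\le\gamma<1$ for each $j$. Then, for every $g$,
\[
\Var_\mu(g)\le\frac{|V|\,\rho(g)^2}{4(1-\gamma)}.
\]
\end{lemma}

\begin{proof}
Let $x^{i,s}$ be $x$ with its $i$-th spin set to $s$. The conditional
expectation $E_ig(x)=\sum_s\mu_i(s|x)g(x^{i,s})$ is an orthogonal projection
in $L^2(\mu)$. So $L=\sum_i(I-E_i)$ is self-adjoint and vanishes on constants.

Let $Lv=\lambda v$ with $v$ not constant. Choose $x,y$ differing at a single
site $j$ with $v(x)-v(y)=\rho(v)>0$. Then $E_jv(x)=E_jv(y)$, while for $i\ne j$
\begin{align*}
E_iv(x)-E_iv(y)
&=\sum_s\mu_i(s|x)\big[v(x^{i,s})-v(y^{i,s})\big]
 +\sum_s\big[\mu_i(s|x)-\mu_i(s|y)\big]v(y^{i,s})\\
&\le\rho(v)+\gamma_{ij}\,\rho(v).
\end{align*}
Summing over $i$ gives $(|V|-\lambda)\rho(v)\le(|V|-1+\gamma)\rho(v)$, that is,
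$\lambda\ge1-\gamma$. Expanding $g-\mu(g)$ in eigenfunctions of $L$, we get
\[
(1-\gamma)\Var_\mu(g)\le\mu(g\,Lg)=\sum_{i\in V}\mu\big((g-E_ig)^2\big)
\le\frac{|V|\,\rho(g)^2}{4}.
\]
The last step holds because, given the spins outside $i$, the values of $g$
lie in an interval of length $\rho(g)$.
\end{proof}

\begin{lemma}\label{tilt}
Let $p,p'$ be strictly positive probabilities on $\Omega$ with $p'\propto e^up$
and $|u|\le a$. Then $\|p-p'\|_{TV}\le\tanh(a/2)$.
\end{lemma}

\begin{proof}
For $\emptyset\ne A\subsetneq\Omega$ write $p(A)/p(A^c)=e^{2r}$, so that
$p(A)=(1+\tanh r)/2$. Then $p'(A)/p'(A^c)\le e^{2(r+a)}$, and therefore
\[
p'(A)-p(A)\le\frac{\tanh(r+a)-\tanh r}{2}
=\frac{\sinh a}{\cosh(2r+a)+\cosh a}
\le\frac{\sinh a}{1+\cosh a}=\tanh\frac a2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{high}}

Fix $q\ge0$, that is, $\delta\in(0,1]$. Regard $\mu_2$ as a measure on
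$\Omega^V$, with $\Omega=\{-1,1\}^2$ and spins $x_i=(\s_i,\tau_i)$. The
conditional law of $x_i$ is proportional to
\[
\exp\Big[q\,\s_i\tau_i+\sum_{j\ne i}J_{ij}(\s_i\tau_j+\tau_i\s_j)\Big].
\]
A change of $x_j$ leaves the term $q\s_i\tau_i$ alone and changes the exponent
by at most $4|J_{ij}|$. By Lemma \ref{tilt}, condition \eqref{dob} and the
symmetry of $J_{ij}$, Lemma \ref{gap} applies to $\mu_2$ with
$\gamma_{ij}=\tanh(2|J_{ij}|)$.

We apply it to $S_\delta$, which depends on $\s$ only. Put
$z_i=2\s_ih_i(\s)\in[-2J,2J]$. Flipping $\s_j$ changes $z_j$ by at most $4J$, and
each other $z_i$ by $4|J_{ij}|$. On $[-2J,2J]$ the map
$z\mapsto e^z/(1+\delta e^z)$ has derivative between $0$ and $e^{2J}$. Hence
$\rho(S_\delta)\le8Je^{2J}$. Since $\pi_\delta$ is the law of $\s$ under $\mu_2$,
\[
\Var_{\pi_\delta}(S_\delta)=\Var_{\mu_2}(S_\delta)
\le\frac{16J^2e^{4J}}{1-\gamma}\,|V|.
\]
By continuity this holds at $\delta=0$ too. This proves \eqref{var}, and
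\eqref{explicit} follows from Theorem \ref{main}. \hfill$\square$

\begin{remark}
Proposition 1.2 of \cite{DSS} also bounds the variance of $S_\delta$ under
$\tilde\pi_\delta$, for small $\delta$. This bound is no longer needed, but it
follows from the same two lemmas. Write $\tilde\pi_\delta\propto e^{-H+F}$, with
$F=2\sum_l\psi(z_l)$ and $\psi(z)=\log(1+\delta e^z)$, and let $\s$ range over the
cube $[-1,1]^V$. There $\psi'(z_l)$ and $\psi''(z_l)$ lie in $[0,\delta e^{2J}]$, and
$|\partial_iz_l|\le a_{il}:=2|J_{il}|+2J\,\mathbf 1_{i=l}$. The matrix $(a_{il})$ is
symmetric with row sums at most $4J$. By the chain rule, for $i\ne j$,
\[
|\partial_i\partial_jF|\le b_{ij}:=2\delta e^{2J}\Big(\sum_la_{il}a_{jl}+4|J_{ij}|\Big),
\qquad \sum_{i\neq j}b_{ij}\le2\delta e^{2J}(16J^2+4J).
\]
Under $\tilde\pi_\delta$ the conditional law of $\s_i$ is proportional to
$e^{\s_im_i}$, where $m_i=-2h_i+\frac12\int_{-1}^1\partial_iF\,d\s_i$. Flipping
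$\s_j$ changes $m_i$ by at most $4|J_{ij}|+2b_{ij}$. By Lemma \ref{tilt}, and since
$\tanh$ is $1$-Lipschitz, we may take $\gamma_{ij}=\tanh(2|J_{ij}|)+b_{ij}$. For
$\delta$ below a threshold depending only on $J$ and $\gamma$, the sums
$\sum_{i\ne j}\gamma_{ij}$ are at most $(1+\gamma)/2$. Lemma \ref{gap} then gives
$\Var_{\tilde\pi_\delta}(S_\delta)\le32J^2e^{4J}|V|/(1-\gamma)$.
\end{remark}

\end{document}
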